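# What does feature learning add to compositional generalization? A chain theory.

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models with compositionally structured representations can only add up values attached to conjunctions seen in training. They therefore cannot infer $A=C$ from $A=B$ and $B=C$ (Lippl & Stachenfeld, 2025). Networks that learn features can, but no comparable description of their generalization has been available. We give one for two-layer networks with a smooth convex activation, trained by gradient flow on multi-hot inputs. It holds for every training set, initialization scale and finite training time, with an explicit error bound. The response is a baseline, which sees each item's training history separately, plus a vote over the chains of training examples that link the items. Each chain votes for the product of its labels ("chain-wise multiplicativity"). For two components, every vote has a strictly positive weight, which we bound from both sides, and the kernel theory is the limit in which only chains of length one survive. It follows that any amount of feature learning lets wide networks generalize equivalence relations from every connected, counterbalanced training set with sufficiently many classes. The same holds for two classes if the readouts learn slowly. The law also produces specific failure modes. Finally, for smooth networks of any depth, we prove transitive generalization at the onset of learning and in the limit of small initial embeddings.

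## 1 Introduction

Much of what we know was never shown to us directly. Someone who has matched a face to a name, and that name to a voice, can match the face to the voice. This is among the simplest forms of compositional generalization, and it already lies beyond the best understood models of neural network learning.

Lippl & Stachenfeld (2025) made that limit precise. They proved that kernel models with compositionally structured representations are *conjunction-wise additive*. On an unseen pair, such a model computes $f(z_1,z_2)=f_1(z_1)+f_2(z_2)$, which rules out transitive equivalence. In simulations, they found that feature-learning networks overcome this limit, and they gave a heuristic explanation based on norm minimization. They identified the restriction to kernel models as the main limitation of their theory.

This leaves a basic question: what replaces conjunction-wise additivity once features are learned? An answer should apply to arbitrary training sets, as the kernel theorem does. It should also describe the network that training actually produces, which need not minimize any norm.

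We obtain such an answer without solving the training dynamics. Each example couples the weights of the items it contains. If the activation is convex, the sign of that coupling in a given hidden unit is set by the label and never changes. These signs determine how every chain of examples contributes to the response. Our contributions are:

- In Section 4, we show that two-layer networks are **chain-wise multiplicative**, for arbitrary training sets, binary labels and numbers of components.
- In Section 5, we deduce transitive equivalence at every initialization scale and throughout any fixed period of training. We also derive three failure modes: missing links, a distance effect and a closure bias.
- In Section 6, we turn to arbitrary smooth architectures. The shortest chains govern the onset of generalization. On regular training sets, small initial embeddings remove the gap between trained and held-out pairs.

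Proofs are in the appendix.

## 2 Related work

**Kernel theories of composition.** Abbe et al. (2023), Lippl et al. (2024), Lippl & Stachenfeld (2025) and Cheng & Lippl (2026) analyze how models with fixed features respond to unseen combinations. We adopt the task space of Lippl & Stachenfeld.

**Relational generalization with learned features.** Lin et al. (2025) prove that identity examples enable two-hop inference at the maximum-margin solution of a linear embedding model. Rydel (2026) studies compositional inference in deep linear networks. Tong & Pehlevan (2025) treat same–different judgments through margin maximization for quadratic activations and a heuristic for ReLU. Laurent et al. (2023) prove that interchangeable words receive identical embeddings in a symmetric task in the large-sample limit. To our knowledge, no earlier result determines the sign of transitive generalization along the training trajectory of a nonlinear network for general graphs of examples.

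**Paths in the training data.** Lubana et al. (2024) model composition as propagation along paths in a bipartite graph of observed pairs. This is the closest idea to ours. They posit the propagation, whereas we derive it from gradient flow, together with its signs and the size of its terms. The path kernel of Domingos (2020) is a different object: an integral along the parameter trajectory, with no constraint on signs.

**Correlation inequalities.** Our proof draws on cooperative differential equations (Hirsch, 1985), balanced signed graphs (Harary, 1953) and Gaussian interpolation (Price, 1958; Pitt, 1982). Expansions of correlations over walks are familiar from spin systems (Brydges et al., 1982) and recurrent circuits (Pernice et al., 2011). Here the walks run through the training set.

**Limits of training dynamics.** We compare finite and infinite width by the usual mean-field coupling (e.g. Mei et al., 2019). Our kernel limit uses the scaling of Chizat et al. (2019). The small-initialization argument follows Li et al. (2021).

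## 3 Model and task setup

### 3.1 Task space

An input $z=(z_1,\dots,z_C)$ takes one *item* from each of $C\ge2$ disjoint finite sets $Z_1,\dots,Z_C$. An object that can appear in two positions counts as two items. Let $V$ be the set of all items, let $n=|V|$, and let $x_z\in\{0,1\}^V$ be the multi-hot encoding of $z$.

A training set is an arbitrary set of inputs, called *examples*. Example $e$ has a label $y_e\in\{\pm1\}$ and a weight $\omega_e>0$, its presentation frequency. We fix the unit of time by requiring

$$\sum_{e\ni i}\omega_e\le1\qquad\text{for every item }i.\tag{1}$$

**Definition 3.1.** A *chain* of length $m$ from $i$ to $j$ is a sequence $\pi=(i_0,e_1,i_1,\dots,e_m,i_m)$ with $i_0=i$ and $i_m=j$, in which $i_{l-1}$ and $i_l$ are distinct items of the example $e_l$. Items and examples may recur. We write

$$y(\pi)=\prod_l y_{e_l},\qquad\omega(\pi)=\prod_l\omega_{e_l}.$$

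The *distance* between two items is the length of a shortest chain between them.

**Definition 3.2.** The *$r$-neighborhood* of $i$ consists of the items at distance at most $r$ from $i$ and the examples that contain an item at distance less than $r$. Two items $i,i'$ are *$r$-matched* if some bijection between the items of their $r$-neighborhoods takes $i$ to $i'$ and induces a bijection of the examples that preserves labels and weights.

**Transitive equivalence.** Our main application is the usual design of associative inference experiments. There are $k\ge2$ hidden classes and a finite set of *roles* $R=R_1\sqcup R_2$, such as faces, names and voices. The items are the pairs $(\rho,\kappa)\in Z_c=R_c\times\{1,\dots,k\}$. The network is told neither their roles nor their classes. A pair of items has label $+1$ exactly when their classes agree.

A *counterbalanced* training set is given by two symmetric nonnegative matrices $P,Q$ indexed by $R$, whose nonzero entries join $R_1$ to $R_2$. The rows of $P+Q$ sum to at most one. Each equivalent pair with roles $(\rho,\rho')$ has weight $P_{\rho\rho'}$, and each non-equivalent pair has weight $Q_{\rho\rho'}/(k-1)$. Roles with $P_{\rho\rho'}=Q_{\rho\rho'}=0$ are never seen together and form the test set.

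In a *forced choice*, a model must score the cue $i=(\rho,\kappa)$ higher with the target $j=(\rho',\kappa)$ than with a foil $j'=(\rho',\kappa')$, $\kappa'\ne\kappa$. For an additive model, exchanging $\kappa$ and $\kappa'$ negates $f(i,j)-f(i,j')$. Compositionally structured kernel models therefore win at most half of the held-out forced choices.

### 3.2 Models

In Sections 4 and 5 we study a network of even width $N$ with the logistic loss $\ell(v)=\log(1+e^{-v})$:

$$f(z)=\frac1N\sum_{u=1}^Na_u\,\sigma(w_u\cdot x_z),\qquad a_u=\varepsilon_u\psi(\alpha_u),\qquad L=\frac1n\sum_e\omega_e\,\ell(y_ef(e)).$$

Half of the fixed signs $\varepsilon_u$ are $+1$ and half are $-1$. We draw $w_u(0)\sim\mathcal N(0,s^2I)$ independently, with $s>0$, and set $\alpha_u(0)=\alpha_0$. Both layers follow gradient flow,

$$\dot w_u=-nN\,\nabla_{w_u}L,\qquad\dot\alpha_u=-\eta N\,\partial_{\alpha_u}L,\qquad\eta\in[0,1].$$

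In this scaling, individual weights can move by order one in time of order one. There is no weight decay and no noise. We make two assumptions.

- **Convex activation.** $\sigma\in C^3$ has bounded first, second and third derivatives, and $\sigma''(h)\ge c_0e^{-h^2/c_0}$ for some $c_0>0$. This includes the softplus $\beta^{-1}\log(1+e^{\beta h})$ of any sharpness $\beta$.
- **Readouts keep their sign.** $\psi\in C^2$ has bounded first and second derivatives and takes values in a compact subinterval of $(0,\infty)$.

We may choose $\psi$ to be the identity on any compact subinterval of $(0,\infty)$. Training is then ordinary backpropagation until a readout magnitude leaves that interval. Lemma B.1 shows that, with high probability for large $n$, this does not happen during a given period when $\alpha_0>2s$ and the softplus is sharp enough. In that case our results apply to the unmodified network.

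## 4 Feature-learning networks are chain-wise multiplicative

### 4.1 The response is a baseline plus a vote over chains

Fix a training horizon $T<\infty$. Throughout, $K$ denotes a constant that depends only on $C,\sigma,\psi,\alpha_0,s$ and $T$. In particular, it does not depend on the training set, the number of items or the width. For $\delta\in(0,\frac12)$ and $N\ge\log(nN/\delta)$, put

$$\mathcal E=\sqrt{\frac{\log(nN/\delta)}N}+\frac{\eta}{\sqrt n}.$$

**Theorem 4.1.** *For every training set there are deterministic numbers $B_t(z)$ and $\lambda_t(\pi,z)$, independent of $N$, with the following properties.*

*(a) With probability at least $1-\delta$, for all inputs $z$ and all $t\le T$,*

$$|f_t(z)-B_t(z)-\Gamma_t(z)|\le K\mathcal E,\qquad\Gamma_t(z):=\sum_{c<c'}\ \sum_{\pi:\,z_c\to z_{c'}}\lambda_t(\pi,z)\,\omega(\pi)\,y(\pi).\tag{2}$$

*(b) A chain of length $m$ has $|\lambda_t(\pi,z)|\le(Kt)^m/m!$. If $m$ is odd, then*

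$$\frac{(t/K)^m}{m!}\le\lambda_t(\pi,z)\le\frac{(Kt)^m}{m!}.\tag{3}$$

*(c) Replacing one item of $z$ by an $r$-matched item of the same component changes $B_t(z)$ by at most $(Kt)^{r+1}/(r+1)!$.*

By (1), the chains of length $m$ that leave a given item have total weight at most $(C-1)^m$. The sum in (2) therefore converges absolutely.

Parts (b) and (c) are what make (2) a constraint. The baseline sees the neighborhood of each item, but not how those neighborhoods intersect. It is unchanged when just one item is moved by a symmetry of the training set. It also has a direct interpretation. It is the response of the limiting network after each item's weights have been shuffled independently among the hidden units with the same readout sign.

Everything the network learns about how particular items are linked is carried by $\Gamma_t$. With two components, every chain from $z_1$ to $z_2$ has odd length. **Each chain then moves the response toward the product of its labels, at every time $t>0$.**

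The reason is as follows. An example with label $y$ couples the weights of its two items in unit $u$ with sign $\varepsilon_uy$. A chain of length $m$ thus correlates the weights of its endpoints with sign $\varepsilon_u^my(\pi)$. Positive correlation raises the mean activity of a convex unit, and the readout contributes one more factor $\varepsilon_u$. For odd $m$ these factors cancel, so positive and negative units agree.

### 4.2 Conjunction-wise additivity is the first term of the expansion

Large readouts let the network change its output while barely moving its features. This gives the kernel regime.

**Proposition 4.2.** *Let $C=2$, $\eta=0$ and $\psi\equiv1/\gamma$ with $0<\gamma\le1$. Let $t=\gamma^2\tau$ with $\tau\le T$. With $K$ independent of $\gamma$, the baseline $B_t$ is within $K\gamma$ of a function $f_1(z_1)+f_2(z_2)$, and a chain of length $m$ has*

$$\gamma^{m-1}\frac{(\tau/K)^m}{m!}\le\lambda_t(\pi,z)\le\gamma^{m-1}\frac{(K\tau)^m}{m!}.$$

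As $\gamma\to0$, only chains of length one survive, and these exist only for training pairs. We recover the form found by Lippl & Stachenfeld: an additive function plus a term that memorizes each training pair. For every $\gamma>0$, however, chains of all lengths are present.

## 5 Any amount of feature learning yields transitive equivalence

From now on $C=2$.

### 5.1 Consistent chains cannot cancel

Given signs $\chi\in\{\pm1\}^V$, call an example $(i,j)$ *consistent* if its label is $\chi_i\chi_j$. Let $A$ be the symmetric $V\times V$ matrix of the weights of consistent examples. Let $\omega_*$ be the largest weight of an inconsistent example, or zero if there is none. Below, $\exp$ is the matrix exponential.

**Proposition 5.1.** *For every training set, every choice of $\chi$, every input $(i,j)$ and every $t\le T$,*

$$\exp(tA/K)_{ij}-K\omega_*\ \le\ \chi_i\chi_j\,\Gamma_t(i,j)\ \le\ \exp(KtA)_{ij}+K\omega_*.$$

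The error involves the largest inconsistent weight, not their sum. Inconsistent examples may make up half of the training data, provided that each one is rare. This is the situation when a sparse relation is learned against uniformly distributed negative examples.

**Theorem 5.2.** *Consider any counterbalanced training set. With probability at least $1-\delta$, the following hold for all $t\le T$ and all forced choices $(i;j,j')$, where $(\rho,\rho')$ denotes their roles.*

*(a) For any number of classes,*

$$\exp(tP/K)_{\rho\rho'}-K\big(\tfrac1k+\mathcal E\big)\le f_t(i,j)-f_t(i,j')\le\exp(KtP)_{\rho\rho'}+K\big(\tfrac1k+\mathcal E\big).$$

*(b) For $k=2$, the same bounds hold with $P+Q$ in place of $P$ and without the term $1/k$.*

*(c) For $k=2$ and $P=Q$, both $f_t(i,j)$ and $-f_t(i,j')$ are at least $\frac12\exp(t(P+Q)/K)_{\rho\rho'}-K\mathcal E$.*

An entry of these exponentials is positive exactly when the two roles are connected. Fix the matrices $P,Q$ and a period $[t_0,T]$ with $t_0>0$.

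- Suppose that the graph of $P$ is connected. For all sufficiently large $k$, a width of order $\log(k/\delta)$ suffices to win **every forced choice at every time in the period**, with both layers learning.
- Suppose that $k=2$ and the graph of $P+Q$ is connected. The same conclusion holds for large $N$ and small $\eta$. If $P=Q$, the network also classifies every single pair correctly.

These conclusions hold for every initialization scale $s$ and every readout scale. The graph of roles need not be regular or well mixed: a single path is enough.

### 5.2 Feature learning has its own failure modes

**Missing links.** If $\rho$ and $\rho'$ are disconnected in the graph of $P+Q$, there are no chains between their items. Theorem 4.1 then gives $|f_t(i,j)-f_t(i,j')|\le K\mathcal E$. Training on $(A,B)$ and $(B,C)$ is such a case, because $B$ occupies different positions. Adding $(B,B)$ creates a chain of length three. This gives a nonlinear, dynamical counterpart of the identity bridge of Lin et al. (2025).

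**Distance effect.** For roles at distance $d$, the exponential in the upper bound of Theorem 5.2 is at most $e^{Kt}(Kt)^d/d!$. At a fixed time, long inferences are therefore much weaker than short ones. Equivalence learning in humans also weakens with the number of intervening items (Fields et al., 1990).

**Closure bias.** The network applies transitivity whether or not it is valid. Take any relation between $R_1$ and $R_2$, make $k$ disjoint copies, and train on *all* pairs. Give related pairs label $+1$ and weight $1/(2|R|)$. Give all other pairs label $-1$ and weight $1/(2n)$.

Let $i,j$ be unrelated but joined by a chain of related pairs, and let $j'$ be the counterpart of $j$ in another copy. The pairs $(i,j)$ and $(i,j')$ have the same label, weight and baseline. Yet Proposition 5.1 with $\chi\equiv1$ shows that $f_t(i,j)-f_t(i,j')$ stays above a positive constant as $k\to\infty$ and $\mathcal E\to0$, for each fixed $t>0$. Kernel models let memorization distort a rule. Here a rule distorts the response to examples that contradict it.

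## 6 Chains also drive generalization in deep networks

We now drop convexity and allow any depth and any fixed width $N$. Item $i$ has an embedding $w_i\in\mathbb R^N$, and

$$f(i,j)=\gamma\,F(\theta,w_i+w_j),\qquad\dot w_i=-n\nabla_{w_i}L,\qquad\dot\theta=-\eta\nabla_\theta L.$$

Here $F$ is an arbitrary $C^\infty$ function, $\gamma>0$ is an output scale and $\theta(0)=\theta_0$. This covers every smooth architecture whose first layer is linear in the multi-hot input.

**The shortest chains govern the onset of learning.** Fix counterbalancing matrices $P,Q$, and roles $\rho\in R_1$, $\rho'\in R_2$ at finite distance $d$ in the graph of $P$. Let $\Delta_k(t)$ be the mean output on the equivalent pairs with these roles, minus the mean output on the non-equivalent pairs. This difference is zero for every additive model.

**Theorem 6.1.** *Draw the embeddings independently from a law $\mu$ whose support $\mathcal X$ is compact and convex with nonempty interior. Suppose that $F(\theta_0,\cdot)$ is not affine on $\mathcal X+\mathcal X$. For every sufficiently small $\gamma$ there are $t_0>0$ and $c>0$ such that, as $k\to\infty$, $\Delta_k$ converges in probability, uniformly on $[0,t_0]$, to a function*

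$$\Delta(t)=c\,(P^d)_{\rho\rho'}\,t^d+O(t^{d+1}).$$

Here positivity has a different source. A chain and the test pair form a cycle of even length, which makes the leading coefficient a squared norm.

**Small embeddings remove the generalization gap.** By the *fully observed task* we mean the training set with one role per component and weights $P_{\rho\rho'}=Q_{\rho\rho'}=\frac12$. The *balanced loss* on a pair of roles is the average of the mean loss on its equivalent pairs and the mean loss on its other pairs.

**Theorem 6.2.** *Let $k\ge2$ and $P=Q$. Suppose that the rows of $P+Q$ sum to one and that its graph is connected. Let $b$ and $H$ be the gradient and Hessian of $F(\theta_0,\cdot)$ at $0$. Assume that $F(\theta_0,0)=0$ and that the quadratic form $H$ does not vanish identically on $b^\perp$. Initialize $w=sg$ with $g$ standard Gaussian.*

*There is $\zeta>0$ such that, for almost every $g$, some gradient flow trajectory of the fully observed task has outputs $f^*_\tau$, $\tau\in\mathbb R$, satisfying*

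$$\lim_{s\to0}f_{\tau+\zeta^{-1}\log(1/s)}\big((\rho,\kappa),(\rho',\kappa')\big)=f^*_\tau(\kappa,\kappa')$$

*for every $\tau$ and all pairs, trained or held out. The balanced loss of $f^*_\tau$ is less than $\log2$ for every $\tau$.*

In this limit the network responds to each held-out pair exactly as it responds to trained pairs of the same classes. The theorem does not assert that an arbitrary architecture fits the fully observed task, but whatever it does learn transfers without loss. An additive model, in contrast, has the same mean output on both kinds of pair. By Jensen's inequality, its balanced test loss is at least $\log2$.

## 7 Discussion

Kernel models generalize by adding over conjunctions. The networks studied here also multiply along chains. This one law contains the two-component kernel theory as a limit, yields transitive equivalence, and predicts where transitive generalization is absent, weak or mistaken. It also shows that the correct preference does not require norm minimization. It is present from the start of training, at any nonzero degree of feature learning.

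Several limits remain. The constant $K$ grows with the horizon and with the sharpness of the activation, so Theorem 4.1 covers neither $t\to\infty$ nor the exact ReLU. Its margins can be small, and the width must be large enough to resolve them. We use multi-hot inputs and a loss whose derivative never changes sign. Theorem 5.2 gives the correct preference for two classes and for many classes, and we have not proved it at all times for the values of $k$ in between. With three or more components, the weights of even chains have no guaranteed sign. For deep networks we have results in two limits only. Whether their chains keep positive weights throughout training is open.

## A Proof of Theorem 4.1

The constant $K\ge1$ may increase from line to line, and all times lie in $[0,T]$. We use two standard facts.

**Gaussian concentration** (Boucheron et al., 2013). If $g\sim\mathcal N(0,s^2I)$ and $\phi$ is $\Lambda$-Lipschitz, then $\operatorname{Var}\phi(g)\le s^2\Lambda^2$ and $\Pr(|\phi(g)-\mathbb E\phi(g)|>s\Lambda v)\le2e^{-v^2/2}$.

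**Gaussian interpolation** (Price, 1958). Let $G_p$, $p\in[0,1]$, be centered Gaussian with covariance $\Sigma(p)$ affine in $p$. If $\Psi\in C^2$ has bounded first and second derivatives, then

$$\mathbb E\Psi(G_1)-\mathbb E\Psi(G_0)=\frac12\int_0^1\sum_{a,b}\Sigma'_{ab}\,\mathbb E\,\partial_a\partial_b\Psi(G_p)\,dp.$$

### A.1 The limiting system

Let $r_e=-\ell'(y_ef(e))\in(0,1)$. The training equations are

$$\dot w_u=a_u\sum_e\omega_ey_er_e\,\sigma'(w_u\cdot x_e)\,x_e,\qquad\dot\alpha_u=\frac{\eta\varepsilon_u\psi'(\alpha_u)}n\sum_e\omega_ey_er_e\,\sigma(w_u\cdot x_e).$$

For each $\varepsilon=\pm1$ we introduce a map $W^\varepsilon(t,g)\in\mathbb R^V$ and a deterministic number $\alpha^\varepsilon(t)$. They start from $W^\varepsilon(0,g)=g$ and $\alpha^\varepsilon(0)=\alpha_0$. With $a^\varepsilon=\varepsilon\psi(\alpha^\varepsilon)$ and expectations over $g\sim\mathcal N(0,s^2I)$, they solve

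$$\begin{aligned}
\dot W^\varepsilon&=a^\varepsilon\sum_e\omega_ey_e\bar r_e\,\sigma'(W^\varepsilon\cdot x_e)\,x_e,\\
\dot\alpha^\varepsilon&=\eta\varepsilon\psi'(\alpha^\varepsilon)\,\mathbb E\Phi^\varepsilon,&\Phi^\varepsilon&=\frac1n\sum_e\omega_ey_e\bar r_e\,\sigma(W^\varepsilon\cdot x_e),\\
\bar r_e&=-\ell'(y_e\bar f(e)),&\bar f(z)&=\frac12\sum_\varepsilon a^\varepsilon\,\mathbb E\sigma(W^\varepsilon\cdot x_z).
\end{aligned}\tag{4}$$

This is an ODE for $(W^\varepsilon-g,\alpha^\varepsilon)_{\varepsilon=\pm1}$, with $W^\varepsilon-g$ in the Banach space of bounded continuous functions of $g$. Its vector field is Lipschitz on bounded sets. Using (1), which also implies $\sum_e\omega_e\le n$, we obtain in turn

$$|W_i^\varepsilon(t,g)-g_i|\le Kt,\qquad|\bar f_t(z)|\le K,\qquad|\mathbb E\Phi^\varepsilon|\le K,\qquad1/K\le\bar r_e\le1.\tag{5}$$

So (4) has a unique solution on $[0,T]$.

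The functions $a^\varepsilon$ and $\bar r_e$ do not depend on $g$. Thus $W^\varepsilon(t,\cdot)$ is the flow of a finite-dimensional ODE, and it is $C^2$ with bounded first and second derivatives. Its Jacobian $J=\partial W^\varepsilon/\partial g$ satisfies

$$\dot J=MJ,\qquad J(0)=I,\qquad M=a^\varepsilon\sum_e\omega_ey_e\bar r_e\,\sigma''(W^\varepsilon\cdot x_e)\,x_ex_e^\top.\tag{6}$$

The matrix $M$ is symmetric, and its absolute row sums are at most $K$. Hence $\|M\|\le K$ and $\|J\|\le K$ in operator norm.

### A.2 The network tracks the limiting system

Let $g_u=w_u(0)$. Write $W_u,\Phi_u,\bar\alpha_u,\bar a_u$ for the quantities in (4) with $\varepsilon=\varepsilon_u$ and $g=g_u$. For a quantity indexed by units, let $\|v\|_N=(N^{-1}\sum_uv_u^2)^{1/2}$. We claim that, with probability at least $1-\delta$,

$$\begin{aligned}
&\text{(i)}&&\sup_{t,z}\|\sigma(W\cdot x_z)\|_N\le K,\\
&\text{(ii)}&&\xi_1:=\sup_{t,z}\Big|\frac1N\sum_u\bar a_u\sigma(W_u\cdot x_z)-\bar f_t(z)\Big|\le K\sqrt{\frac{\log(nN/\delta)}N},\\
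&\text{(iii)}&&\xi_2:=\int_0^T\|\Phi-\mathbb E\Phi\|_N\,dt\le\frac K{\sqrt n}.
\end{aligned}$$

For (i), the quantity $\|g_{\cdot i}\|_N$ has mean at most $s$ and is $N^{-1/2}$-Lipschitz. Since $N\ge\log(nN/\delta)$, a union bound gives $\max_i\|g_{\cdot i}\|_N\le K$, except with probability $\delta/3$. Now apply (5).

For (ii), fix $t$ and $z$. The average has mean $\bar f_t(z)$ and is $K/\sqrt N$-Lipschitz in $(g_u)_u$, because $\|J\|\le K$. Take a union bound over at most $n^C$ inputs and $N+1$ equally spaced times, with total failure probability $\delta/3$. On (i), both the average and $\bar f_t(z)$ are $K$-Lipschitz in $t$, which covers the remaining times.

For (iii), every entry of the gradient of $\Phi^\varepsilon$ with respect to $W^\varepsilon$ has size at most $K/n$, by (1). So $\Phi^\varepsilon$ is $K/\sqrt n$-Lipschitz in $g$ and has variance at most $K/n$. It follows that $\mathbb E\xi_2\le K/\sqrt n$ and that $\xi_2$ is $K/\sqrt{nN}$-Lipschitz. Concentration gives (iii), except with probability $\delta/3$.

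On these events, set $D(t)=\max_i\|w_{\cdot i}-W_{\cdot i}\|_N+\|\alpha-\bar\alpha\|_N$. By Cauchy–Schwarz and (i),

$$|f_t(z)-\bar f_t(z)|\le KD(t)+\xi_1.\tag{7}$$

The same bound holds for $|r_e-\bar r_e|$, since $|\ell''|\le1$. Subtracting the two systems of equations gives

$$|\dot w_{ui}-\dot W_{ui}|\le K\sum_{e\ni i}\omega_e\Big(|\alpha_u-\bar\alpha_u|+|r_e-\bar r_e|+|(w_u-W_u)\cdot x_e|\Big),$$

$$\begin{aligned}|\dot\alpha_u-\dot{\bar\alpha}_u|\le K\eta\Big(&|\alpha_u-\bar\alpha_u|+|\Phi_u-\mathbb E\Phi_u|\\&+\frac1n\sum_e\omega_e\big[\,|(w_u-W_u)\cdot x_e|+|r_e-\bar r_e|\,|\sigma(W_u\cdot x_e)|\,\big]\Big).\end{aligned}$$

Take $\|\cdot\|_N$, use (1), (i) and (7), and integrate:

$$D(t)\le K\int_0^tD+K\xi_1+K\eta\xi_2.$$

Grönwall's inequality and (7) yield

$$\sup_{t,z}|f_t(z)-\bar f_t(z)|\le K\mathcal E.\tag{8}$$

It remains to show that $\bar f_t=B_t+\Gamma_t$ exactly, with properties (b) and (c).

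### A.3 The Jacobian is a sum over chains

Fix $\varepsilon$. Treating the diagonal of $M$ by variation of constants turns (6) into

$$J_{iv}(t)=\mathbf 1_{i=v}\,e^{\int_0^tM_{ii}}+\int_0^te^{\int_{t'}^tM_{ii}}\sum_{j\ne i}M_{ij}(t')J_{jv}(t')\,dt'.$$

Each off-diagonal entry $M_{ij}$ is a sum over the examples that contain both $i$ and $j$. Iterating therefore gives

$$J_{iv}(t,g)=\sum_{\pi:\,v\to i}\varepsilon^{m}\,\omega(\pi)\,y(\pi)\,q_\pi(t,g),\tag{9}$$

where $m\ge0$ is the length of $\pi$. With $t_0=0$ and $t_{m+1}=t$,

$$q_\pi=\int_{0<t_1<\dots<t_m<t}\ \prod_{l=1}^m\Big[\psi(\alpha^\varepsilon)\,\bar r_{e_l}\,\sigma''(W^\varepsilon\cdot x_{e_l})\Big](t_l)\ \prod_{l=0}^m\exp\Big(\int_{t_l}^{t_{l+1}}M_{i_li_l}\Big)\,dt_1\cdots dt_m.$$

The remainder after $m$ iterations is at most $K(Kt)^m/m!$, so the expansion is valid for all $t\le T$.

Every factor in $q_\pi$ is positive. The diagonal entries of $M$ have unknown signs, but they appear only in the exponentials, whose product lies in $[1/K,K]$. By (5) and the assumption on $\sigma''$,

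$$K^{-1}e^{-K(g\cdot x_e)^2}\le\sigma''(W^\varepsilon\cdot x_e)\le K.$$

Hence

$$K^{-m-1}\frac{t^m}{m!}\exp\Big(-K\sum_{l=1}^m(g\cdot x_{e_l})^2\Big)\le q_\pi(t,g)\le K^{m+1}\frac{t^m}{m!}.\tag{10}$$

### A.4 The response is a sum over chains

For $p\in[0,1]$, let $g^1,\dots,g^C$ be jointly Gaussian. Each has law $\mathcal N(0,s^2I)$, and $\operatorname{Cov}(g^c,g^{c'})=ps^2I$ for $c\ne c'$. Write $\mathbb E_p$ for the expectation and set

$$h^\varepsilon=\sum_cW^\varepsilon_{z_c}(t,g^c).$$

At $p=1$ the copies coincide, so $\frac12\sum_\varepsilon a^\varepsilon\,\mathbb E_1\sigma(h^\varepsilon)=\bar f_t(z)$. At $p=0$ they are independent, and we define

$$B_t(z)=\frac12\sum_\varepsilon a^\varepsilon\,\mathbb E_0\sigma(h^\varepsilon).\tag{11}$$

Each summand of $h^\varepsilon$ depends on one copy only. Gaussian interpolation thus gives

$$\mathbb E_1\sigma(h^\varepsilon)-\mathbb E_0\sigma(h^\varepsilon)=s^2\sum_{c<c'}\int_0^1\mathbb E_p\Big[\sigma''(h^\varepsilon)\sum_vJ_{z_cv}(t,g^c)\,J_{z_{c'}v}(t,g^{c'})\Big]dp.$$

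Now insert (9). A choice of $v$, a chain from $v$ to $z_c$ and a chain from $v$ to $z_{c'}$ is the same as a chain $\pi$ from $z_c$ to $z_{c'}$ with a marked position $l\in\{0,\dots,m\}$. Let $\pi_l'$ and $\pi_l''$ be the two pieces that leave the marked position. By (10), all sums converge absolutely and uniformly. We obtain $\bar f_t=B_t+\Gamma_t$ with

$$\lambda_t(\pi,z)=\lambda^++(-1)^{m+1}\lambda^-,$$

$$\lambda^\varepsilon=\frac{s^2\psi(\alpha^\varepsilon(t))}2\sum_{l=0}^m\int_0^1\mathbb E_p\big[\sigma''(h^\varepsilon)\,q_{\pi'_l}(t,g^c)\,q_{\pi''_l}(t,g^{c'})\big]\,dp.\tag{12}$$

Together with (8), this proves (a).

We next bound $\lambda^\varepsilon$. Since $\sum_l\frac1{l!(m-l)!}=\frac{2^m}{m!}$, the upper bound in (10) gives $\lambda^\varepsilon\le K^{m+1}(2t)^m/m!$.

For the lower bound, use (10) and $\sigma''(h^\varepsilon)\ge K^{-1}\exp(-K(\sum_cg^c_{z_c})^2)$. The expression in brackets in (12) is then at least

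$$K^{-m-1}\frac{t^m}{l!\,(m-l)!}\,e^{-KS}.$$

Here $S$ is a sum of $m+1$ squares of centered Gaussians, each of variance at most $C^2s^2$. Jensen's inequality gives $\mathbb E_pe^{-KS}\ge e^{-K(m+1)C^2s^2}$.

Finally, $m\ge1$ because $z_c\ne z_{c'}$, so all prefactors can be absorbed into $K$. Both $\lambda^+$ and $\lambda^-$ therefore lie between $(t/K)^m/m!$ and $(Kt)^m/m!$. For odd $m$ they add. This proves (b).

### A.5 The baseline sees each neighborhood separately

Let $\varphi$ match the $r$-neighborhoods of $i$ and $i'$. It preserves distances from the root, since shortest chains of length at most $r$ stay in the neighborhood. So, for $v$ at distance less than $r$, it maps the examples containing $v$ onto those containing $\varphi v$.

Extend $\varphi$ to a permutation of $V$ and define $g'_{\varphi v}=g_v$. Then $g'$ has the same law as $g$. For $l\le r$, let

$$D_l(t)=\max_\varepsilon\ \max_{v:\,\operatorname{dist}(i,v)\le l}\mathbb E\big|W^\varepsilon_v(t,g)-W^\varepsilon_{\varphi v}(t,g')\big|.$$

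By (5), $D_r(t)\le Kt$. Suppose that $l<r$ and that $e$ contains an item at distance at most $l$. Then $|\bar f(e)-\bar f(\varphi e)|\le KD_{l+1}$, and so $|\bar r_e-\bar r_{\varphi e}|\le KD_{l+1}$. Equation (4) gives

$$D_l(t)\le K\int_0^tD_{l+1}.$$

By induction, $D_0(t)\le(Kt)^{r+1}/(r+1)!$. The summands of $h^\varepsilon$ in (11) are independent. Replacing $i$ by $i'$ therefore changes $B_t$ by at most $KD_0(t)$, which proves (c). ∎

## B Consequences for two-layer networks

### B.1 Ordinary backpropagation

The following lemma uses the approximate conservation of layer balance (Du et al., 2018; Rawal & DeWeese, 2026).

**Lemma B.1.** *Let $\psi(\alpha)=\alpha$ and $\alpha_0>2s$, and let $\sigma$ be the softplus of sharpness $\beta$. There are $\beta_0$ and a compact interval $I\subset(0,\infty)$, depending only on $\alpha_0,s,T$, with the following property. For $\beta\ge\beta_0$, all $\alpha_u$ stay in $I$ up to time $T$, with probability at least $1-2Ne^{-n/2}$.*

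On this event, the trajectory is unchanged if we modify $\psi$ outside $I$ to meet the assumption of Section 3.2. So Theorems 4.1 and 5.2 hold for this network, with failure probability $\delta+2Ne^{-n/2}$.

*Proof.* Let $v_u=\|w_u\|/\sqrt n$. With the stated probability, $v_u(0)\le2s$ for all $u$. For $\beta\ge1$ we have

$$|\sigma'|\le1,\qquad|\sigma(h)|\le1+|h|,\qquad|\sigma(h)-h\sigma'(h)|\le1/\beta.$$

Thus $|\dot\alpha_u|\le1+v_u$ and $|\dot v_u|\le|\alpha_u|$. This gives $|\alpha_u|\le K_1$, where $K_1$ depends only on $\alpha_0,s,T$. With $h_e=w_u\cdot x_e$,

$$\Big|\frac d{dt}(\alpha_u^2-\eta v_u^2)\Big|=\Big|\frac{2\eta a_u}n\sum_e\omega_ey_er_e\big(\sigma(h_e)-h_e\sigma'(h_e)\big)\Big|\le\frac{2K_1}\beta.$$

Hence $\alpha_u^2\ge\alpha_0^2-4s^2-2K_1T/\beta$. For large $\beta$ this is at least $(\alpha_0^2-4s^2)/2$, and by continuity $\alpha_u$ stays positive. ∎

### B.2 Proof of Proposition 4.2

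The displacement $d_i^\varepsilon=W_i^\varepsilon-g_i$ has size at most $K\gamma\tau$. Since $\bar f_0=0$, we get $|\bar f_t|\le\gamma^{-1}K\gamma\tau\le K$. So $\bar r_e\ge1/K$, uniformly in $\gamma$. We also have $\int_0^t\max_i|M_{ii}|\le K\gamma\tau$.

The bounds (10) therefore hold with $t$ replaced by $t/\gamma=\gamma\tau$ and with $K$ independent of $\gamma$. The prefactor in (12) contributes $1/\gamma$. This gives the stated bounds on $\lambda_t$.

Taylor expansion of (11) gives

$$B_t(i,j)=\frac1{2\gamma}\,\mathbb E_0\Big[\sigma'(g_i^1+g_j^2)\big((d_i^+-d_i^-)(g^1)+(d_j^+-d_j^-)(g^2)\big)\Big]+O(\gamma).$$

The variable $g_j^2$ is independent of $g^1$, and its law does not depend on $j$. So the term containing $d_i^\pm$ depends only on $i$. Likewise, the other term depends only on $j$. ∎

### B.3 Proof of Proposition 5.1

Along a chain of consistent examples from $i$ to $j$, the labels telescope to $y(\pi)=\chi_i\chi_j$. Such chains of length $m$ have total weight $(A^m)_{ij}$, which vanishes for even $m$. By (3), their contribution to $\chi_i\chi_j\Gamma_t(i,j)$ lies between $\exp(tA/K)_{ij}$ and $\exp(KtA)_{ij}$.

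Let $\Omega$ be the symmetric matrix of all example weights. By (1), its powers have row and column sums at most one. The entries of $\Omega-A$ lie in $[0,\omega_*]$. The remaining chains of length $m$ therefore have total weight at most

$$\sum_{l=1}^m\big(\Omega^{l-1}(\Omega-A)\,\Omega^{m-l}\big)_{ij}\le m\,\omega_*.$$

They contribute at most $\sum_mm\,\omega_*(Kt)^m/m!=\omega_*Kte^{Kt}$ in absolute value. Enlarging $K$ completes the proof. ∎

### B.4 Proof of Theorem 5.2

Exchanging the classes $\kappa$ and $\kappa'$ preserves the training set and takes $j$ to $j'$. These items are thus $r$-matched for every $r$, and Theorem 4.1(c) gives $B_t(i,j)=B_t(i,j')$. By Theorem 4.1(a), it suffices to bound $\Gamma_t(i,j)-\Gamma_t(i,j')$.

**(a)** Take $\chi\equiv1$. Then $A=P\otimes I$ and $\omega_*\le1/(k-1)\le2/k$. For every $v\ge0$, we have $\exp(vA)_{ij}=\exp(vP)_{\rho\rho'}$ and $\exp(vA)_{ij'}=0$. Apply Proposition 5.1 to both pairs.

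**(b)** Let $\chi$ be $+1$ on one class and $-1$ on the other. Every example is consistent, so $\omega_*=0$. Moreover $\chi_i\chi_j=1$ and $\chi_i\chi_{j'}=-1$. Summing over the class reached at each step shows that

$$\exp(vA)_{ij}+\exp(vA)_{ij'}=\exp(v(P+Q))_{\rho\rho'}.$$

Add the bounds of Proposition 5.1 for the two pairs.

**(c)** Let $\varphi$ exchange the two classes in the second component only. When $P=Q$, it preserves all weights and negates all labels. Define

$$\tilde W^\varepsilon(t,g)=\varphi W^{-\varepsilon}(t,\varphi g),\qquad\tilde\alpha^\varepsilon=\alpha^{-\varepsilon}.$$

These have readouts $\tilde a^\varepsilon=-a^{-\varepsilon}$, output $\tilde f(z)=-\bar f(\varphi z)$ and residuals $\tilde r_e=\bar r_{\varphi e}$. The sign changes of $\varepsilon$ and $y_e$ cancel in (4), so they solve (4) with the same initial condition.

By uniqueness, $\bar f_t(i,j')=-\bar f_t(i,j)$. Each of $\bar f_t(i,j)$ and $-\bar f_t(i,j')$ is therefore half the difference bounded in (b). Apply (8). ∎

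## C Deep networks

### C.1 Proof of Theorem 6.1

**The limit of many classes.** Put $G^\pm_\theta(h)=-\ell(\pm\gamma F(\theta,h))$. The initial embeddings of one class form a point $\xi\in\mathcal X^R$. Given a probability measure $\nu$ on $\mathcal X^R$ and a number $\epsilon\in[0,1]$, define

$$\langle\phi\rangle(\xi)=(1+\epsilon)\int\phi(\xi,\xi')\,d\nu(\xi')-\epsilon\,\phi(\xi,\xi).$$

Consider continuous functions $X_a(t,\xi)$, $a\in R$, with $X_a(0,\xi)=\xi_a$. Write $X_b'=X_b(t,\xi')$, and let

$$\dot X_a=\sum_b\Big[P_{ab}\nabla G^+_\theta(X_a+X_b)+Q_{ab}\big\langle\nabla G^-_\theta(X_a+X'_b)\big\rangle\Big],$$

$$\dot\theta=\frac\eta{|R|}\sum_{a\in R_1,\,b\in R_2}\int\Big[P_{ab}\,\partial_\theta G^+_\theta(X_a+X_b)+Q_{ab}\big\langle\partial_\theta G^-_\theta(X_a+X_b')\big\rangle\Big]d\nu.$$

If $\nu$ is the empirical measure of the $k$ classes and $\epsilon=1/(k-1)$, these equations reproduce training exactly. The limiting system has $\nu=\mu^{\otimes R}$ and $\epsilon=0$.

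In the supremum norm, these vector fields are smooth. They are bounded and Lipschitz on bounded sets, uniformly in $\nu$ and $\epsilon$. The solutions therefore exist and are uniformly bounded on a common interval $[0,t_0]$, and they are smooth in $t$.

Along the limiting solution, the integrands form a bounded equicontinuous family. The empirical measures converge weakly to $\mu^{\otimes R}$, almost surely if the classes are drawn from one infinite sequence. So the two vector fields differ by $o(1)$ uniformly along that solution, and Grönwall's inequality gives uniform convergence of the solutions. Hence $\Delta_k$ converges uniformly to the smooth function

$$\Delta(t)=\gamma\,\mathbb E\big[F(\theta_t,X_\rho+X_{\rho'})-F(\theta_t,X_\rho+X'_{\rho'})\big],$$

where $X'$ is an independent copy of the limiting process $X$.

**Only shortest paths contribute at leading order.** The limiting process solves

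$$\dot X_a=\sum_bP_{ab}\nabla G^+_{\theta_t}(X_a+X_b)+m_a(t,X_a)$$

for smooth deterministic functions $m_a$. Hold $\theta_t$ and the $m_a$ fixed, and regard the edge weights $P_{ab}=P_{ba}$ in this equation as variables. Then $\Delta^{(l)}(0)$ is a polynomial in them of degree at most $l$.

If the nonzero edges do not connect $\rho$ to $\rho'$, then $X_\rho$ and $X_{\rho'}$ are independent, and $\Delta$ vanishes. Every monomial that occurs must therefore contain the edges of a path from $\rho$ to $\rho'$. It follows that $\Delta^{(l)}(0)=0$ for $l<d$, and that $\Delta^{(d)}(0)$ contains only monomials of shortest paths.

**The coefficient of a path.** Number the vertices of a shortest path $0,\dots,d$. Their initial embeddings $x_0,\dots,x_d$ are independent with law $\mu$. Let $F_0=F(\theta_0,\cdot)$ and $G=G^+_{\theta_0}$.

The monomial of this path has degree $d$, so each of the $d$ time derivatives must contribute one edge. Its coefficient comes from applying the operators

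$$\nabla G(x_{l-1}+x_l)\cdot(\nabla_{x_{l-1}}+\nabla_{x_l}),\qquad l=1,\dots,d,$$

once each, in every order, to $\gamma F_0(x_0+x_d)$.

A derivative gives zero unless its variable is already present. The edges must therefore be added inward from the two ends. The last edge produces two terms, and we count one as added from each end.

Suppose that $m$ edges are added from the left and $d-m$ from the right. The $\binom dm$ interleavings all give the same term $\gamma T_m$, in which every variable except $x_m$ has been differentiated once. This term is a matrix product around the cycle $0,1,\dots,d,0$:

- The two edges at $x_m$ carry gradients.
- The other $d-1$ edges carry Hessians.
- The closing edge $\{d,0\}$ uses $F_0$, and all other edges use $G$.

The same calculation applies to $F_0(x_0+x_d')$, where edges added from the right act on the independent copy. It gives terms $T_m'$, in which the two occurrences of $x_m$ are replaced by independent variables. Hence

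$$\Delta^{(d)}(0)=\gamma\,(P^d)_{\rho\rho'}\,c(F_0,G),\qquad c(F_0,G)=\sum_{m=0}^d\binom dm\mathbb E[T_m-T_m'].$$

**The coefficient is positive.** The quantity $c(F_0,G)$ is homogeneous of degree $d$ in $G$. It depends continuously on the first two derivatives of $G$ on $\mathcal X+\mathcal X$. As $\gamma\to0$, those derivatives of $2G/\gamma$ converge uniformly to the derivatives of $F_0$. So it suffices to prove that $c(F_0,F_0)>0$.

On $L^2(\mu;\mathbb R^N)$, define the self-adjoint operator

$$(\mathcal H\phi)(x)=\int\nabla^2F_0(x+x')\,\phi(x')\,d\mu(x').$$

Let $\phi_v=\nabla F_0(\cdot+v)$ and $\bar\phi=\mathbb E_{v\sim\mu}\phi_v$. When $G=F_0$, for every $m$,

$$\mathbb ET_m=\mathbb E_v\langle\phi_v,\mathcal H^{d-1}\phi_v\rangle_{L^2},\qquad\mathbb ET_m'=\langle\bar\phi,\mathcal H^{d-1}\bar\phi\rangle_{L^2}.$$

The graph of roles is bipartite, so $d$ is odd. Therefore

$$c(F_0,F_0)=2^d\,\mathbb E_v\big\|\mathcal H^{(d-1)/2}(\phi_v-\bar\phi)\big\|_{L^2}^2\ge0.$$

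Suppose that this is zero. By continuity, $v\mapsto\mathcal H^{(d-1)/2}\phi_v$ is constant on $\mathcal X$. Differentiating in $v$ shows that $\mathcal H^{(d-1)/2}$ annihilates every column of $\nabla^2F_0(\cdot+v)$. This holds for interior $v$, and by continuity for all $v\in\mathcal X$.

Integrating against an arbitrary function of $v$ gives $\mathcal H^{(d+1)/2}=0$. Since $\mathcal H$ is self-adjoint, $\mathcal H=0$. Then $\nabla^2F_0$ vanishes on the convex set $\mathcal X+\mathcal X$, so $F_0$ is affine there. This contradicts the hypothesis. Taylor's theorem completes the proof. ∎

### C.2 Proof of Theorem 6.2

Absorb $\gamma$ into $F$. Write $\xi=(w,\theta-\theta_0)$, and use the norm

$$\|\xi\|^2=\frac1n\sum_i\|w_i\|^2+\frac1\eta\|\theta-\theta_0\|^2,$$

omitting $\theta$ if $\eta=0$. In this norm, training is the gradient flow of $L$. It exists for all positive times, because $\|\xi(t)-\xi(0)\|^2\le tL(\xi(0))$.

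**An invariant subspace.** Let $\mathcal S$ be the subspace on which $w_{(\rho,\kappa)}$ depends only on $\kappa$ and on whether $\rho\in R_1$ or $\rho\in R_2$, with $\theta$ arbitrary. Every row of $P$ and of $Q$ sums to $\frac12$. So $\mathcal S$ is invariant, and the flow on $\mathcal S$ is that of the fully observed task.

**The fastest unstable directions lie in $\mathcal S$.** For every item, $\sum_{e\ni i}\omega_ey_e=0$. Any term of $f$ that depends on at most one of the two items therefore drops out of $\sum_e\omega_ey_ef(e)$.

Let $b'=\nabla_\theta F(\theta_0,0)$. From $\ell(yf)=\log2-yf/2+f^2/8+O(f^3)$ we get

$$L(0)-L(\xi)=\frac1n\sum_{e=(i,j)}\omega_e\Big[\frac{y_e}2\,w_i^\top Hw_j-\frac18\big(b\cdot(w_i+w_j)+b'\cdot(\theta-\theta_0)\big)^2\Big]+O(\|\xi\|^3).$$

Thus $0$ is a fixed point. Let $M$ be the self-adjoint linearization of the flow there. It preserves the following two subspaces, which are orthogonal complements.

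In the first, $w_{(\rho,\kappa)}$ does not depend on $\kappa$, and $\theta$ is arbitrary. The term containing $H$ vanishes because $P=Q$. So $M$ is negative semidefinite on this subspace.

In the second, $\sum_\kappa w_{(\rho,\kappa)}=0$ for every $\rho$, and $\theta=\theta_0$. Here $M$ acts on the embeddings of each class by

$$(P+Q)\otimes Y-\tfrac14\,I\otimes bb^\top,\qquad Y=\frac{k}{4(k-1)}H-\frac{k-2}{8(k-1)}\,bb^\top.$$

Let $m(v)$ be the largest eigenvalue of $vY-\frac14bb^\top$, and set $\zeta=\max\{m(1),m(-1)\}$. On $b^\perp$, the quadratic form $Y$ is a positive multiple of $H$, so $\zeta>0$. The function $m$ is convex and $m(0)\le0$. Hence $m(v)\le|v|\zeta$ on $[-1,1]$.

The matrix $P+Q$ is symmetric and stochastic, with a connected bipartite graph. By the Perron–Frobenius theorem, its eigenvalues $\pm1$ are simple and all others lie in $(-1,1)$. The eigenvectors for $\pm1$ are constant on $R_1$ and on $R_2$.

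So $\zeta$ is the largest eigenvalue of $M$, and its eigenspace lies in $\mathcal S$. Let $\Pi$ be the orthogonal projection onto that eigenspace. Identifying $g$ with $(g,0)$, we have $\Pi g\ne0$ almost surely.

**The trajectory follows these directions.** Write $\dot\xi=M\xi+\mathcal R(\xi)$. On the unit ball, for some $K_1>0$,

$$\|\mathcal R(\xi)-\mathcal R(\tilde\xi)\|\le K_1\max\{\|\xi\|,\|\tilde\xi\|\}\,\|\xi-\tilde\xi\|.$$

Let $\xi_s$ and $\tilde\xi_s$ be the solutions that start at time $\tau_s=\zeta^{-1}\log s$ from $sg$ and $s\Pi g$, respectively. The second stays in $\mathcal S$. Choose any $\tau_0$ with $2\|g\|e^{\zeta\tau_0}<\min\{1,\zeta/K_1\}$.

For either solution, $\phi(\tau)=e^{-\zeta\tau}\|\xi(\tau)\|$ satisfies $\phi'\le K_1e^{\zeta\tau}\phi^2$ while the solution is in the unit ball. Integrating gives $\phi\le2\|g\|$, so the solution stays in the ball on $[\tau_s,\tau_0]$. Variation of constants then gives, on this interval,

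$$\big\|e^{-\zeta\tau}\xi_s(\tau)-e^{(M-\zeta I)(\tau-\tau_s)}g\big\|\le K_2e^{\zeta\tau},\qquad\big\|e^{-\zeta\tau}\tilde\xi_s(\tau)-\Pi g\big\|\le K_2e^{\zeta\tau},\tag{13}$$

with $K_2=4K_1\|g\|^2/\zeta$.

For two scales $s,s'$, let $D(\tau)=e^{-\zeta\tau}\|\xi_s(\tau)-\tilde\xi_{s'}(\tau)\|$. It satisfies $D'\le2K_1\|g\|e^{\zeta\tau}D$. So $D(\tau_0)\le e\,D(\tau)$ whenever $\max\{\tau_s,\tau_{s'}\}\le\tau\le\tau_0$.

For fixed $\tau$, we have $e^{(M-\zeta I)(\tau-\tau_s)}g\to\Pi g$ as $s\to0$. By (13),

$$\limsup_{s,s'\to0}D(\tau_0)\le2eK_2\,e^{\zeta\tau}.$$

Letting $\tau\to-\infty$ shows that this limit superior is zero. Thus $\xi_s(\tau_0)$ and $\tilde\xi_s(\tau_0)$ converge to a common limit, which lies in $\mathcal S$.

This holds for every sufficiently negative $\tau_0$. Continuous dependence on initial data extends it to all later times. We obtain a trajectory $\xi^*(\tau)\in\mathcal S$, $\tau\in\mathbb R$, with $\xi_s(\tau)\to\xi^*(\tau)$. This is the claimed convergence.

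Finally, (13) gives $e^{-\zeta\tau}\xi^*(\tau)\to\Pi g\ne0$ as $\tau\to-\infty$. So $\xi^*$ is a nonconstant gradient flow trajectory that emanates from $0$, and $L(\xi^*(\tau))<L(0)$ for every $\tau$. On $\mathcal S$, the balanced loss on every pair of roles equals $2L$, and $2L(0)=\log2$. ∎
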